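# All Nash Equilibria via Symmetric Eigendecomposition, at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of recovering all Nash equilibria of a many-player game at accuracy $\epsilon$. Call a connected component of the set of $\epsilon$-equilibria a *cluster* if it contains an exact equilibrium. For any game with $N$ players and $m$ actions each, we find a point in every cluster in randomized time $d^{O(Nm)}$, up to polynomial factors, where $d=\min\{N,\,2+\log(N/\epsilon)/\log m\}$. When $N$ and $1/\epsilon$ are polynomial in $m$, this is $2^{O(Nm)}$. The method solves polynomial systems of degree $O(d)$ using singular values of symmetric matrices, and needs no genericity assumption. We also determine the largest possible number of clusters, up to the constant in the exponent, for all small enough $\epsilon$ and all $m$ up to a fixed power of $N$. It matches the better of our method and sampling.

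## 1 Introduction

Computing one Nash equilibrium (NE) of a normal-form game is already PPAD-hard [7]. Yet a single equilibrium says little about a game that has many, and algebraic methods are attractive because they return all of them. Throughout, a game has $N$ players, $n$ actions in total, and $m=n/N$ actions per player on average.

Two families of methods have general guarantees. Real algebraic geometry approximates an equilibrium [16], or samples every component of the equilibrium set [5], in time $N^{O(n)}$. At unlimited precision this is unavoidable, since a game can have $N^{\Omega(n)}$ isolated equilibria [18]. Output size is likewise the obstacle for bimatrix games [15]. Sampling methods search a grid of mixed strategies [17, 2, 8]. For two players and low accuracy they are conditionally near-optimal [13], but at inverse-polynomial accuracy they can cost $n^{\Theta(n)}$.

Our starting point is the work of Gemp [10]. It regularizes the game with Tsallis entropy at temperature $\tau$ and obtains a multivariate polynomial problem (MVP) of degree $(N-1)/\tau$. The nonnegative roots have exploitability at most $\tau m\ln m$. Assuming isolated roots, they are extracted from a Macaulay matrix by singular value decomposition (SVD) and power iteration, at cost $\tilde O(\tau^{-3n})$ for a fixed game size.

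We lower the degree from $(N-1)m\ln m/\epsilon$ to $O(d)$, where

$$d=\min\Big\{N,\ 2+\frac{\log(N/\epsilon)}{\log m}\Big\}.$$

In exchange we solve $2^{O(n)}$ systems instead of one. We remove the assumption on the roots, and we account for every exact equilibrium of the *original* game: each is joined to one of our outputs by a path of $\epsilon$-equilibria.

| Method | Time | $\epsilon=1/n$, $m$ fixed | $\epsilon=1/n$, $m=N^{\Theta(1)}$ |
|---|---|---|---|
| Tsallis MVP [10] | $(n/\epsilon)^{O(n)}$ | $n^{O(n)}$ | $n^{O(n)}$ |
| Real algebraic geometry [5, 16] | $N^{O(n)}$ | $n^{O(n)}$ | $n^{O(n)}$ |
| Sampling [2], $k\approx\epsilon^{-2}\log(n/\epsilon)$ | $\binom{m+k}{k}^{O(N)}$ | $n^{O(n)}$ | $n^{O(n)}$ |
| **Theorem 1** | $d^{O(n)}$ | $(\log n)^{O(n)}$ | $2^{O(n)}$ |

We then construct games with so many separated equilibria that no algorithm can do better. For many-player games, this settles the exponent up to a constant factor in all three parameters $N$, $m$ and $\epsilon$ (Theorem 2).

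## 2 Background

There are $N\ge2$ players. Player $i$ has $m_i\ge2$ actions and payoffs $u_i(a)\in[0,1]$. We write $n=\sum_i m_i$ and $m=n/N$, and $\mathcal X\subset\mathbb R^n$ for the set of mixed profiles. We take $0<\epsilon\le1$, and $\log$ is in base 2.

A *test* is a multilinear form $f(x)=\sum_a f(a)\prod_i x_{i,a_i}$ on $\mathbb R^n$ with entries $f(a)\in[-1,1]$. Given tests $f_1,\dots,f_M$, let

$$Z(t)=\{x\in\mathcal X:\ f_j(x)\le t\text{ for all }j\}.$$

A game defines $n$ tests, one for each player $i$ and action $b$, with entries $u_i(b,a_{-i})-u_i(a)$. For these tests, $Z(\epsilon)$ is the set of profiles with exploitability at most $\epsilon$, the $\epsilon$-equilibria.

### 2.1 Clusters of Equilibria

An *$\epsilon$-cluster* is a connected component of $Z(\epsilon)$ that meets $Z(0)$. This is the coarse way of counting zeros used by Buhovsky et al. [6]. For a fixed game and small enough $\epsilon$, clusters correspond exactly to the components of the NE set.

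Regularization can lose clusters. Suppose two players each receive $1$ if both choose their first action, and $1/2$ otherwise. Both choosing their second action is an NE. For $\epsilon<1/8$, throughout its cluster both players give the first action probability below $1/2$. The first action is weakly dominant, so every Tsallis-regularized equilibrium gives it probability at least $1/2$, at every temperature.

### 2.2 NE via Sampling

A profile is *$k$-uniform* if its entries are multiples of $1/k$. Fix $x\in\mathcal X$, and independently for each player let $y_i$ be the empirical distribution of $k'$ draws from $x_i$. Babichenko, Barman and Peretz [2] (see also [1, Theorem 2]) show that every test with entries in $[0,1]$ satisfies

$$\Pr\big[|f(y)-f(x)|>t\big]\le 4e^{-t^2k'/8}/t.\tag{1}$$

Put $k=\lceil\epsilon^{-2}\log(n/\epsilon)\rceil$. Their argument extends to clusters: *for some $k'=O(k)$, every $\epsilon$-cluster of a game contains a $k'$-uniform profile.*

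To see this, let $x$ be an NE. For fixed $t\in[0,1]$, the map $y\mapsto f_j(x+t(y-x))$ agrees with a test on $\mathcal X$. It is also $2N$-Lipschitz in $t$. Apply (1), rescaled, to all $j$ and to a grid of $t$ with spacing at most $\epsilon/(4N)$. With positive probability the whole segment from $x$ to $y$ lies in $Z(\epsilon)$.

### 2.3 Real Roots via Signatures

Let $I\subset\mathbb Q[w]$ be an ideal whose quotient algebra has a finite basis $b_1,\dots,b_\Delta$. For a polynomial $g$, let $H_g$ be the symmetric matrix whose $(i,j)$ entry is the trace of multiplication by $gb_ib_j$. The multivariate Hermite theorem [20, 5] states that

$$\operatorname{signature}(H_g)=\sum_{w}\operatorname{sign}g(w),\tag{2}$$

where the sum is over the distinct real roots of $I$.

## 3 Formulation and Methods

The method has two parts:

- a family of low-degree MVPs whose real roots reach every cluster;
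- a procedure that locates these roots from singular values of symmetric matrices.

Inputs are rational. Below, "poly" is a polynomial in the input length, including that of $\epsilon$, and in $\log(1/\alpha)$.

**Theorem 1.** *Any system of $M\le3n$ tests, and in particular any game, has at most $d^{O(n)}$ $\epsilon$-clusters. Algorithm 1 runs in time $d^{O(n)}\cdot\mathrm{poly}$ and returns a list of rational points of $Z(\epsilon)$. With probability at least $1-\alpha$, the list meets every $\epsilon$-cluster.*

Every equilibrium can also be approximated in distance, at a cost proportional to the size of the set being covered.

**Corollary 1.** *Suppose the $\epsilon$-equilibria of a game can be covered by $\mathcal N$ balls of radius $\epsilon$ in $\ell_\infty$. In time $\mathcal N d^{O(n)}\cdot\mathrm{poly}$ one can list $\epsilon$-equilibria so that, with probability at least $1-\alpha$, every NE is within $\ell_\infty$-distance $\epsilon$ of the list.*

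### 3.1 NE via Low-Degree MVPs

As in [11], we minimize a sum of squared residuals. Write $x=v^2$ entrywise and add one slack variable per test. With $w=(v,s)\in\mathbb R^p$ and $p=n+M$, set

$$\mathcal L(w)=\sum_i\big(\|v_i\|_2^2-1\big)^2+\sum_j\big(f_j(v^2)+s_j^2\big)^2,\qquad \pi(w)_i=\frac{v_i^2}{\|v_i\|_2^2}.$$

The map $\pi$ sends the zeros of $\mathcal L$ onto $Z(0)$, but $\mathcal L$ can have degree $4N$.

To lower the degree, call a $\lceil4m\rceil$-uniform profile an *anchor*. There are at most $\prod_i2^{\lceil4m\rceil+m_i}\le2^{6n}$ anchors. The Taylor polynomial of order $D$ of a test $f$ at an anchor $y$ is

$$f^y(x)=\sum_{S\subseteq[N],\ |S|\le D}f\big((x-y)_S,\,y_{-S}\big).$$

Truncation at logarithmic order is familiar from Barvinok's work [4]. Here the expansion point is random, and the error is controlled by the orthogonal decomposition of [9].

**Lemma 1.** *Fix $x\in\mathcal X$ and a test $f$. Let $y$ be the anchor obtained from $\lceil4m\rceil$ independent draws from each $x_i$. Then*

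$$\mathbb E\sup_{\|h\|_\infty\le n^{-2}}\big|f(x+h)-f^y(x+h)\big|\le e\,m^{-(D+1)/2}.$$

Each order gains a factor $\sqrt m$, although there are only $2^{O(n)}$ anchors. This is why the degree falls as the number of actions grows.

Lemma 1 controls the truncation only near $x$, which we do not know. Elsewhere the truncated problem may have a continuum of false solutions. We therefore tilt the loss so that a true solution becomes a local minimum that survives truncation. Set

$$\xi=\frac1{\lceil2n^2/\epsilon\rceil},\quad \delta=\frac{\xi}{60p^2},\quad Q=\frac{32p}{\delta},\quad \beta=\frac{\xi^2}{16pQ},\quad \eta=\frac{\beta\delta}{2}.$$

Draw $c$ uniformly from $\{\beta,2\beta,\dots,Q\beta\}^p$ and let $\mathcal L_c(w)=\mathcal L(w)-\langle c,w\rangle$. The next lemma is a continuous form of the isolation lemma [19].

**Lemma 2.** *Fix a nonempty compact $\mathcal K\subseteq[-2,2]^p$. With probability at least $3/4$, every minimizer $w^*$ of $\mathcal L_c$ on $\mathcal K$ satisfies $\mathcal L_c(w)\ge\mathcal L_c(w^*)+\eta$ for all $w\in\mathcal K$ with $\|w-w^*\|_\infty\ge\delta$.*

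Let $D$ be the least positive integer with $D\ge N$ or $m^{-(D+1)/2}\le\eta/(70M)$. Since $1/\eta$ is polynomial in $n/\epsilon$, we have $D=O(d)$. Let $\mathcal L^y$ be $\mathcal L$ with each $f_j$ replaced by $f_j^y$, and let $\lambda=\eta/(8p\,2^{4D+1})$. The MVP at anchor $y$ is

$$\lambda w_l^{4D}+\frac{\partial\mathcal L^y}{\partial w_l}(w)-c_l=0,\qquad l=1,\dots,p.\tag{3}$$

The first term has higher degree than the others, which forces the number of roots to be finite. We take this device from Hanzon and Jibetean [14].

**Proposition 1.** *Fix an $\epsilon$-cluster $\mathcal C$. With probability at least $3/4$, there are an anchor $y$ and a real root $\tilde w$ of (3) such that $\pi(w)\in\mathcal C$ whenever $\|w-\tilde w\|_\infty\le\delta$.*

These three statements are proved in Appendix A.

### 3.2 MVP via SVD Alone

With $g(w)=r^2-\|w-u\|_2^2$, identity (2) tells us whether the ball of radius $r$ around $u$ contains a real root. Signatures can be read from singular values, so bisection gives the following (Appendix B).

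**Proposition 2.** *In time $d^{O(n)}\cdot\mathrm{poly}$ one can compute $d^{O(n)}$ rational points such that every root of (3) in $[-2,2]^p$ is within distance $\delta$ of one of them. The only spectral operation is computing singular values of symmetric positive semidefinite matrices of order $(4D)^p$.*

**Algorithm 1 (All clusters via SVD).** Repeat the following $O(n\log d+\log(1/\alpha))$ times.

1. Draw $c$.
2. For each anchor $y$, form (3) and apply Proposition 2.
3. For each resulting point $w$, output $\pi(w)$ if it is defined and lies in $Z(\epsilon)$.

*Proof of Theorem 1.* One round outputs at most $d^{O(n)}$ points. By Propositions 1 and 2 it meets each cluster with probability at least $3/4$. Clusters are disjoint, so taking expectations shows that there are at most $d^{O(n)}$ of them. A union bound over the clusters gives the success probability. ∎

*Proof of Corollary 1.* Subdivide $[0,1]^n$ dyadically. For each box, add its $2n$ defining inequalities to the tests of the game and run Algorithm 1 with tolerance $\epsilon/2$. Keep the box, and examine its children, only if some point is returned. Stop at the side length in $(\epsilon/4,\epsilon/2]$ and output one point per kept box.

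There are at most $2(4/\epsilon)^n$ possible boxes, so give each call failure probability $\alpha(\epsilon/8)^n$. If no call fails, every box containing an NE is kept, and the final box's output is within $\epsilon$ of that NE. Every kept box is within $3\epsilon/2$ of one of the $\mathcal N$ centres. Hence at most $2^{O(n)}\mathcal N$ boxes are kept per level. ∎

## 4 Optimality

Let $C(N,m,\epsilon)$ be the largest number of $\epsilon$-clusters in a game with $N$ players and $m$ actions each. With $k$ as in Section 2.2, put

$$\Lambda=N\min\Big\{\log\tbinom{m+k}{k},\ m\log d\Big\}.$$

**Theorem 2.** *There are constants $c_0,N_0>0$ with the following property. Let $N\ge N_0$ and $\epsilon\le1/20$, and suppose that $m\le N^{c_0}$ or $\epsilon\le(9m)^{-2}$. Then*

$$C(N,m,\epsilon)=2^{\Theta(\Lambda)}.$$

*A point of every cluster can be found in randomized time $2^{O(\Lambda)}\cdot\mathrm{poly}$, and every algorithm for this task needs time $2^{\Omega(\Lambda)}$.*

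The upper bounds follow from Theorem 1 and Section 2.2. The lower bound on time is the size of the output, so it uses no complexity assumption. The constructions are in Appendix C.

The formula has three regimes.

| Accuracy | Order of $\frac1N\log C$ | Attained by |
|---|---|---|
| $k\le m$ | $k\log(2m/k)$ | sampling |
| $m\le k\le md$ | $m\log(2k/m)$ | sampling |
| $k\ge md$ | $m\log d$ | Algorithm 1 |

## 5 Discussion

### 5.1 Limitations

The list may contain several points of one cluster, and it may contain $\epsilon$-equilibria that belong to no cluster. The constants in the exponents are large, and we report no experiments.

Proposition 2 uses singular values computed to high precision, and this cost is included in the running time. We do not prove that the minibatch solvers used in [10] achieve the same time.

### 5.2 The Loop through EigenGame

In [10], each SVD is viewed as an EigenGame [12], while the final power iteration on an asymmetric matrix is left outside that picture. Proposition 2 removes this last step, so every spectral problem in the reduction is a symmetric SVD.

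### 5.3 Counting Equilibria

Gemp [10] suggests that new MVP formulations might yield bounds on the number of equilibria. Theorem 1 is such a bound at finite accuracy. For example, a game with $N=m$ can have $n^{\Omega(n)}$ isolated equilibria [18]. At any inverse-polynomial accuracy they must merge into $2^{O(n)}$ clusters.

### 5.4 Future Work

Theorem 2 leaves open the exact order of $\log C$ when both $m>N^{c_0}$ and $\epsilon>(9m)^{-2}$. We also do not know how to derandomize Algorithm 1, or how to decide in the same time whether two outputs share a cluster.

## 6 Conclusion

Polynomial systems of degree $O(d)$, solved through symmetric SVDs, recover every cluster of equilibria of every game in time $d^{O(n)}$. For many-player games, the better of this method and sampling is optimal up to the constant in the exponent.

## References

1. I. Arieli, Y. Babichenko. Simple approximate equilibria in games with many players. EC 2017.
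2. Y. Babichenko, S. Barman, R. Peretz. Empirical distribution of equilibrium play and its testing application. *Math. Oper. Res.*, 2017.
3. Y. Babichenko, C. Papadimitriou, A. Rubinstein. Can almost everybody be almost happy? ITCS 2016.
4. A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
5. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
6. L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin, V. Stojisavljević. Coarse nodal count and topological persistence. arXiv:2206.06347.
7. C. Daskalakis, P. Goldberg, C. Papadimitriou. The complexity of computing a Nash equilibrium. *SIAM J. Comput.*, 2009.
8. A. Deligkas, J. Fearnley, T. Melissourgos, P. Spirakis. Approximating the existential theory of the reals. arXiv:1810.01393.
9. B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 1981.
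10. I. Gemp. Nash equilibria via stochastic eigendecomposition. arXiv:2411.02308.
11. I. Gemp, L. Marris, G. Piliouras. Approximating Nash equilibria in normal-form games via stochastic optimization. ICLR 2024.
12. I. Gemp, B. McWilliams, C. Vernade, T. Graepel. EigenGame: PCA as a Nash equilibrium. ICLR 2021.
13. N. Golowich. The fine-grained complexity of approximate Nash equilibrium and free games. arXiv:2609.07136.
14. B. Hanzon, D. Jibetean. Global minimization of a multivariate polynomial using matrix methods. *J. Global Optim.*, 2003.
15. C. Ickstadt, T. Theobald, B. von Stengel. Equilibrium numbers in non-square bimatrix games. arXiv:2609.24878.
16. R. Lipton, E. Markakis. Nash equilibria via polynomial equations. LATIN 2004.
17. R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. EC 2003.
18. R. McKelvey, A. McLennan. The maximal number of regular totally mixed Nash equilibria. *J. Econ. Theory*, 1997.
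19. K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
20. P. Pedersen, M.-F. Roy, A. Szpirglas. Counting real zeros in the multivariate case. In *Computational Algebraic Geometry*, 1993.
21. M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.
22. J. Spencer. Six standard deviations suffice. *Trans. AMS*, 1985.

## Appendix A. Every Cluster Contains a Root

### A.1 Proof of Lemma 1

Put $z=y-x$, $k_0=\lceil4m\rceil$ and $\theta=m^{-1/2}$. Write

$$f(x+tz)=\sum_jt^jF_j,\qquad F_j=\sum_{|S|=j}f(z_S,x_{-S}).$$

The $z_i$ are independent with mean zero, so the terms $f(z_S,x_{-S})$ are pairwise orthogonal. The covariance of $z_i$ is $1/k_0$ times its value for a single draw. Hence $\mathbb Ef(z_S,x_{-S})^2=k_0^{-|S|}\omega_S$, where $\omega_S$ is the value for a single draw. Also $\sum_S\omega_S=\mathbb E_{a\sim x}f(a)^2\le1$. Thus $\sum_jk_0^j\,\mathbb EF_j^2\le1$.

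The value $f^y(x)$ is obtained by truncating $f(y-uz)=\sum_j(1-u)^jF_j$ to degree $D$ in $u$ and setting $u=1$. Therefore

$$f^y(x)-f(x)=(-1)^D\sum_{j>D}\binom{j-1}{D}F_j.$$

Since $\binom{j-1}{D}k_0^{-j/2}\le\theta^j$, orthogonality gives

$$\mathbb E|f^y(x)-f(x)|\le\theta^{D+1}.\tag{4}$$

This also holds for negative $D$, when the truncation is zero.

Now substitute $x+h-y=h-z$ in the definition of $f^y$ and collect the terms in which exactly the players in $A$ receive $h$. Their sum is the order-$(D-|A|)$ truncation of $f(h_A,\cdot)$ at $y_{-A}$, evaluated at $x_{-A}$. Similarly, $f(x+h)=\sum_Af(h_A,x_{-A})$.

Expand $h_A$ in coordinates and apply (4) to each test $f(a_A,\cdot)$. The expected supremum is at most

$$\sum_A\theta^{D+1-|A|}\prod_{i\in A}\frac{m_i}{n^2}=\theta^{D+1}\prod_i\Big(1+\frac{m_i}{n^2\theta}\Big)\le e\,\theta^{D+1}.\qquad∎$$

### A.2 Proof of Lemma 2

Fix $l$ and all coordinates of $c$ except $c_l=t$. The function $g(t)=-\min_{\mathcal K}\mathcal L_c$ is convex with slopes in $[-2,2]$. Its second differences $g(t+\beta)+g(t-\beta)-2g(t)$ are nonnegative. Over $t=\beta,\dots,Q\beta$ they telescope to at most $4\beta$.

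Suppose that a minimizer, and a point whose value is within $\eta$ of the minimum, differ by at least $\delta$ in coordinate $l$. Use the one with the larger coordinate to bound $g(t+\beta)$ from below, and the other to bound $g(t-\beta)$. The second difference is then at least $\beta\delta-\eta=\beta\delta/2$.

This can happen for at most $8/\delta$ values of $t$. Summing over $l$, the failure probability is at most $8p/(\delta Q)=1/4$. ∎

### A.3 Proof of Proposition 1

**The sublevel set.** Let $\mathcal W=\{\mathcal L\le\xi^2\}$. On $\mathcal W$ we have $\prod_i\|v_i\|_2^2\in[1/2,2]$ and

$$f_j(v^2)=f_j(\pi(w))\prod_i\|v_i\|_2^2.$$

It follows that $f_j(\pi(w))\le2\xi\le\epsilon$, that $\|v^2-\pi(w)\|_\infty\le\xi$, and that $\mathcal W\subseteq[-2,2]^p$.

Choose a zero $w^0$ of $\mathcal L$ with $\pi(w^0)\in\mathcal C$. Let $\mathcal K$ be its connected component in $\mathcal W$. Then $\mathcal K$ is compact and $\pi(\mathcal K)\subseteq\mathcal C$. Assume the event of Lemma 2, and let $w^*$ minimize $\mathcal L_c$ on $\mathcal K$. Comparing with $w^0$ gives $\mathcal L(w^*)\le4pQ\beta=\xi^2/4$.

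**A cube around the minimizer.** If $\|w-w^*\|_\infty\le2\delta$, each squared coordinate moves by at most $10\delta$, and each $\|v_i\|_2^2$ stays below $1+1/N$. Changing one player at a time shows that each residual in $\mathcal L$ moves by at most $10en\delta+10\delta\le30n\delta$.

There are at most $p$ residuals, so $\sqrt{\mathcal L}$ moves by at most $30p^2\delta=\xi/2$. The cube of radius $2\delta$ around $w^*$ therefore lies in $\mathcal W$, and hence in $\mathcal K$.

**Truncation.** Let $\mathcal B$ be the cube of radius $\delta$ around $w^*$, and let $x=\pi(w^*)$. On $\mathcal B$ we have $\|v^2-x\|_\infty\le2\xi\le n^{-2}$. By Lemma 1, some anchor $y$ satisfies

$$\sum_j\sup_{\mathcal B}\big|f_j(v^2)-f_j^y(v^2)\big|\le\eta/24.$$

If $D\ge N$ this is trivial, since the truncation is exact. It follows that $|\mathcal L^y-\mathcal L|\le\eta/8$ on $\mathcal B$. So the polynomial

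$$P(w)=\mathcal L^y(w)-\langle c,w\rangle+\frac{\lambda}{4D+1}\sum_lw_l^{4D+1}$$

is within $\eta/4$ of $\mathcal L_c$ on $\mathcal B$.

By Lemma 2, $P>P(w^*)$ on the boundary of $\mathcal B$. Thus $P$ has a local minimizer $\tilde w$ inside $\mathcal B\subseteq[-2,2]^p$, and $\nabla P(\tilde w)=0$ is exactly (3). Every point within $\delta$ of $\tilde w$ lies in $\mathcal K$. ∎

## Appendix B. Proof of Proposition 2

**The matrices.** In a graded monomial order, the leading monomials $w_l^{4D}$ of (3) are pairwise coprime. The equations therefore form a Gröbner basis. The $\Delta=(4D)^p$ monomials with all exponents below $4D$ are a basis of the quotient, and there are at most $\Delta$ roots.

For quadratic $g$, forming $H_g$ requires normal forms of monomials of degree $O(pD)$. There are $(4D)^{O(p)}$ such monomials. One round of substitutions from (3) lowers the degree of every unreduced term, so $O(pD)$ rounds suffice. Time and bit length are polynomial in $\Delta$ and the input length.

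**Signatures.** Scale $H_g$ to an integer matrix $H$, and take an integer $\mu\ge\max\{2,\|H\|\}$ of polynomial bit length. The singular values of $H+\mu I$ are the eigenvalues of $H$ shifted by $\mu$.

The nonzero eigenvalues of $H$ multiply to a nonzero integer, so each has modulus at least $\mu^{-\Delta}$. Singular values to accuracy $\mu^{-\Delta}/3$ therefore determine the signature. They can be computed in polynomial time, for instance from the characteristic polynomial.

**Bisection.** By (2), $\operatorname{signature}(H_1)+\operatorname{signature}(H_g)>0$ exactly when some real root has $g\ge0$. Start with $[-2,2]^p$ and repeatedly split each cube into $2^p$ subcubes. Keep those whose circumscribed ball contains a real root.

At side length $h$, the cubes kept because of a given root lie in a ball of radius $h\sqrt p$, which has volume $2^{O(p)}h^p$. So each level keeps at most $2^{O(p)}\Delta$ cubes. After $O(\log(p/\delta))$ levels, output their centres. ∎

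## Appendix C. Games with Many Clusters

Apart from the symbols in Theorem 2 and the notation for tests, symbols are local to this appendix. Put

$$d_1=\min\Big\{N,\,2+\frac{\log(1/\epsilon)}{\log m}\Big\},\qquad d_2=2+\frac{\log N}{\log m},$$

so that $d\le d_1d_2$. We prove three bounds.

- **(I)** If $\epsilon\le(9m)^{-2}$, then $\log C=\Omega(Nm\log d_1)$.
- **(II)** If $m\le N^{c_0}$, then $\log C=\Omega\big(N\min\{\log\binom{m+k}{k},\,m\}\big)$.
- **(III)** If $m\le N^{c_0}$ and $k\ge m$, then $\log C=\Omega\big(Nm\log\min\{2k/m,\,d_2\}\big)$.

These imply the lower bound in Theorem 2. If $m>N^{c_0}$, then $d_2=O(1)$ and (I) suffices. If $m\le N^{c_0}$ and $k\le m$, then (II) suffices. In the remaining case,

$$\Lambda=O\big(Nm\log d_1+Nm\log\min\{2k/m,d_2\}\big).$$

The second term is covered by (III). The first is covered by (I) when $\epsilon\le(9m)^{-2}$. Otherwise $d_1=O(1)$, and it is covered by (II).

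### C.1 From Tests to Games

**Lemma 3.** *Take $M$ tests on $L$ players with $m$ actions each. Let $\epsilon<1/8$ and $N\ge L+1+\lceil(M+1)/(m-1)\rceil$. Some $N$-player, $m$-action game, with payoffs of $O(\log(1/\epsilon))$ bits, has at least as many $\epsilon$-clusters as the tests have $5\epsilon$-clusters.*

*Proof.* Round the test entries down to dyadic numbers, by at most $\epsilon$. Add one *guard* and $\lceil(M+1)/(m-1)\rceil$ *checkers*. All other players have constant payoffs.

Each checker has an action $0$ and $m-1$ challenges. Assign each test to a challenge, and assign the zero test to the remaining challenges, of which there is at least one. The payoffs are as follows.

- A challenge pays the entry of its test.
- A checker's action $0$ pays $-1$ if the guard does not play $0$, and pays $0$ otherwise.
- The guard's action $0$ pays $-1$ if some checker challenges, and pays $0$ otherwise. Its other actions pay $0$.

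Rescale the payoffs to $[0,1]$. An $\epsilon$-equilibrium then has regret at most $2\epsilon$ in the original units.

Let $g$ be the probability that the guard plays $0$, and let $b$ be the probability that all checkers do. Consider an $\epsilon$-equilibrium with $\min(g,b)\ge1/2$. Moving the mass of action $0$ to another action gives

$$1-b\le4\epsilon,\qquad f(x)+1-g\le4\epsilon\quad\text{for each challenge }f.$$

The zero test gives $1-g\le4\epsilon$. So $\min(g,b)>1/2$, and the strategies of the first $L$ players lie in $Z(5\epsilon)$ for the original tests.

Each point of $Z(0)$ extends to an NE with $g=b=1$. The function $\min(g,b)$ never equals $1/2$ on the $\epsilon$-equilibria. Hence the cluster of this NE projects to a connected subset of $Z(5\epsilon)$. ∎

### C.2 High Accuracy: Proof of (I)

We use products of affine forms, as McKelvey and McLennan [18] do. Let $q$ be the largest integer with

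$$q\le L_0=\lfloor(N-2)/3\rfloor\quad\text{and}\quad 5\epsilon<(2qm)^{-q}.$$

Then $q\ge2$. By maximality, either $N=O(q)$ or $\log(1/\epsilon)/\log m=O(q\log q)$. In both cases $d_1\le q^{O(1)}$.

Divide $L=q\lfloor L_0/q\rfloor$ players into groups of size $q$. For each group, each action $a<m$ and each $s\in[q]$, take the two tests

$$\pm\prod_{i\in\text{group}}\Big(x_{i,a}-\frac{s}{qm}\Big).$$

There are $2L(m-1)$ tests, so Lemma 3 applies.

On $Z(5\epsilon)$, each value $s/(qm)$ is at distance less than $1/(2qm)$ from some $x_{i,a}$ in the group. This defines a permutation for each group and each action $a<m$, and these permutations are locally constant. Every choice of permutations is realized in $Z(0)$, with the leftover mass on action $m$. There are thus at least $(q!)^{(m-1)L/q}\ge q^{(m-1)L/2}$ clusters. ∎

### C.3 Measuring Variance and Separating Codewords

From now on $m\le N^{c_0}$. The constant $c_0$ is chosen small after all other constants, and $N_0$ is chosen last.

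We may assume $\epsilon\ge1/(20m)$. Indeed, $C$ can only grow as $\epsilon$ decreases, and the bounds (II) and (III) already take their largest values at $\epsilon=1/(20m)$. Then $k=\Theta(\epsilon^{-2}\log N)$.

We use expander codes [21] in the following form. There are constants $r$ and $\alpha_0>0$ such that, for every large even $K$, some system of at most $K/2$ parity checks on $K$ bits has two properties:

- each check contains at most $r$ bits, and each bit is in at most $r$ checks;
- changing any $j\le\alpha_0K$ bits of a codeword violates at least $j$ checks.

There are at least $2^{K/2}$ codewords, which we write with entries $\pm1$. Colour the bits with $r^2$ colours so that the bits of each check have distinct colours. Give each colour a *block* of $L$ players, where $L$ is the largest power of two with $r^2L\le N/2$. We will use $O(m\sqrt N)$ tests, so Lemma 3 applies.

Say that a profile *passes* if it is in $Z(0)$ and *survives* if it is in $Z(5\epsilon)$. We use two kinds of tests.

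**Event tests.** The test with entries $\mathbf 1[\text{event fails}]-1/4$ is passed when the event has probability at least $3/4$. Survival forces probability at least $1/2$. By Chebyshev's inequality, surviving the event $Y\in I$ puts $\mathbb EY$ within two standard deviations of the interval $I$.

**Mean probes.** Let $Y$ be a sum of independent terms, with variance at most a constant $C_1$ and with absolute third central moments summing to $O(\epsilon)$. Put $a=1/(1+4\sqrt{C_1})$. Replacing the terms one at a time by Gaussians (Lindeberg's method) gives

$$\mathbb E\sin(aY)=e^{-a^2\operatorname{Var}(Y)/2}\sin(a\,\mathbb EY)+O(\epsilon).$$

A *probe* of $Y$ consists of the event test $|Y|\le1+2\sqrt{C_1}$ and the two tests with entries $(\pm\sin(aY)-C_2\epsilon)/(1+C_2)$, for a large constant $C_2$. It is passed if $|\mathbb EY|\le\epsilon$. Survival gives first $|a\,\mathbb EY|\le1$, and then $|\mathbb EY|=O(\epsilon)$.

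Let $s$ be the largest power of two at most $\frac1{10}\log N$. Let $G$ be the least power of two at least $(s/\epsilon)^2$. Split each block into $G$ consecutive groups of equal size. The next lemma gains accuracy by letting exponentially many observers watch logarithmically many variables, an idea of Arieli and Babichenko [1].

**Lemma 4.** *For each player $i$ of a block, let $A_i$ be a function of that player's action with $|A_i|\le\sqrt m$. Put $\nu=\frac1L\sum_i\operatorname{Var}A_i$ and fix $\nu_0\in[0,1]$. There are at most $\sqrt N$ tests such that:*

1. *a profile passes if all $\mathbb EA_i^2\le1$, the means $\mathbb EA_i$ sum to zero on each group, and $|\nu-\nu_0|\le1/N$;*
2. *every surviving profile has $|\nu-\nu_0|=O(1/k)$.*

*Proof.* For a group $g$, let $X_g=\sqrt{G/L}\sum_{i\in g}A_i$ and $\mu_g=\mathbb EX_g$. We impose tests in three stages.

First, test the event $\frac GL\sum_{i\in g}A_i^2\le2$ for each group. This statistic has standard deviation $o(1)$, so survival gives $\operatorname{Var}X_g\le3$. The summands of $X_g$ are bounded by $\sqrt{mG/L}\le\epsilon$. Hence $X_g$ has bounded sixth central moment.

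Second, divide the groups into bundles of size $s$. For each bundle take a $1/2$-net of the unit sphere of $\mathbb R^s$, with at most $5^s\le N^{1/4}$ points, and probe $\langle u,X\rangle$ for each $u$ in the net. The first stage supplies the hypotheses of these probes. Survival gives $\|\mu_{\text{bundle}}\|_2=O(\epsilon)$, and so $\|\mu\|_2^2/G=O(\epsilon^2/s)$.

Third, probe $Y=G^{-1/2}\sum_g(X_g^2-\nu_0)$. By the first two stages its variance is $O(1)$, and its absolute third central moments sum to $O(G^{-1/2})=O(\epsilon)$. Its mean is

$$\mathbb EY=\sqrt G\,\big(\nu-\nu_0+\|\mu\|_2^2/G\big).$$

Survival therefore gives $|\nu-\nu_0|=O(\epsilon^2/s)=O(1/k)$.

A profile as in (1) passes the first stage and has $\mu=0$ and $|\mathbb EY|\le\sqrt G/N\le\epsilon$. So it passes all three stages. ∎

To store a codeword, we will attach to each bit $v$ two statistics $W_v^+,W_v^-$ of the actions in its block. Write $w_v^\pm=\mathbb EW_v^\pm$ and

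$$V=\frac1K\sum_{\text{checks}}\ \sum_{\substack{\text{local assignments }\sigma\\ \text{violating the check}}}\ \prod_{v\in\text{check}}W_v^{\sigma_v}.$$

The factors in each product come from different blocks, so they are independent.

Fix a sufficiently small constant $\gamma>0$. A passing profile *stores* a codeword $\zeta$ if $w_v^{\zeta_v}\in[1/2,2]$ and $w_v^{-\zeta_v}\le\gamma$ for all $v$.

**Lemma 5.** *Suppose that every surviving profile satisfies the following:*

- *all $w_v^\pm$ are nonnegative;*
- *$w_v^++w_v^-\ge1/4$ for all but $\gamma K$ bits;*
- *$\operatorname{Var}V\le\gamma^2$.*

*Then, after one more test is added, profiles storing different codewords lie in different $5\epsilon$-clusters.*

*Proof.* A storing profile has $\mathbb EV\le4^r\gamma$. It therefore passes the event test $V\le(4^r+2)\gamma$, which we add. Every surviving profile now has $\mathbb EV=O(\gamma)$.

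Given a surviving profile, draw a word with independent bits, where bit $v$ equals $+1$ with probability $w_v^+/\max\{w_v^++w_v^-,1/4\}$. The expected number of violated checks is at most

$$4^rK\,\mathbb EV+r\gamma K=O(\gamma K).$$

The expected distance of this word from a codeword $\zeta$ is continuous in the profile. It is at most $2\gamma K$ at a profile storing $\zeta$, and at least $(\alpha_0-2\gamma)K$ at a profile storing another codeword.

If two such profiles shared a cluster, the expected distance would equal $\alpha_0K/2$ at some surviving profile. There, by Chebyshev's inequality, the distance lies in $[\alpha_0K/4,\alpha_0K]$ with probability at least $1/2$. At least $\alpha_0K/8$ checks are then violated in expectation. For small $\gamma$ this is a contradiction. ∎

### C.4 Low Accuracy: Proof of (II)

As in [3], an action names a label and the values stored under that label. Let $J$ be the largest power of two at most $\min\{c_1k,m/2\}$, for a small constant $c_1$. Let $b=\lfloor\log(m/J)\rfloor$. Map each player's actions onto $[J]\times\{\pm1\}^b$.

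Take $K=LJb$, and assign each bit its own slot $(i,j,t)\in[L]\times[J]\times[b]$ in its block. Define

$$W_v^\pm=J\cdot\mathbf 1[\text{player }i\text{ plays label }j\text{ with }t\text{-th sign }\pm].$$

For each block and each nonconstant row $h$ of the Sylvester–Hadamard matrix of order $J$, apply Lemma 4 to $A_i=h(\text{label of }i)$ with $\nu_0=1$.

Let $p_i$ be the distribution of player $i$'s label. By Parseval's identity, a surviving profile satisfies, in each block,

$$\frac1{LJ}\sum_{i,j}(Jp_{ij}-1)^2=\sum_h\frac1L\sum_i\langle h,p_i\rangle^2=O(J/k)=O(c_1).$$

Since $w_v^++w_v^-=Jp_{ij}$, the second hypothesis of Lemma 5 holds for small $c_1$. The first is immediate. Changing one action changes $V$ by at most $m^{O(1)}/L$, so the Efron–Stein inequality [9] gives $\operatorname{Var}V\le m^{O(1)}/L\le\gamma^2$.

Any codeword is stored by playing a uniform label together with the signs assigned to it. This gives at least $2^{K/2}$ clusters. Finally, $Jb=\Omega(k\log(2m/k))$ if $k\le m$, and $Jb=\Omega(m)$ otherwise. This is (II). ∎

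### C.5 Intermediate Accuracy: Proof of (III)

Put $\kappa=\min\{2k/m,d_2\}^{1/5}$. We may assume that $\kappa$ exceeds a large constant, since otherwise (II) suffices. Let $B=m\log N$. As $d_2\ge1/c_0$, we have

$$\kappa\log B\le\big(O(c_0^{4/5})+o(1)\big)\log N.$$

Thus every factor $B^{O(\kappa)}$ below is at most $N^{1/10}$.

We store $\Omega(\log\kappa)$ bits in each of $\Omega(Nm)$ Hadamard coefficients of the mixed profile. One play of the game shows each coefficient through nearly Gaussian noise. Lemma 4 fixes the variance of this noise, which lets us undo it in expectation.

**The statistics.** Let $J=\lfloor m/2\rfloor$ and map each player's actions onto $[J]\times\{\pm1\}$. Let $H$ be the Sylvester–Hadamard matrix of order $L$.

Spencer's theorem [22] gives a constant $C_0$ with the following property. The columns of any $L\times L$ matrix with entries in $[-1,1]$ can be signed so that their sum has $\ell_\infty$-norm at most $C_0\sqrt L$.

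For each block and each label $j$, define

$$A_i=\sqrt J\,(\text{sign of }i)\,\mathbf 1[i\text{ plays label }j],\qquad \Xi=C_0\sqrt{J/L}\,HA,\qquad\phi=\mathbb E\,\Xi.$$

Every coordinate of $\Xi$ has the same variance, $C_0^2J\nu$. Apply Lemma 4 to these $A_i$, with a target $\nu_0$ chosen below. Also test the event $\|\Xi\|_\infty\le B$. Survival gives

$$\|\phi\|_\infty\le2B,\qquad t:=C_0^2J(\nu-\nu_0)=O(m/k)=O(\kappa^{-5}).$$

Fix a large even constant $\omega$, and let $b_0=\lfloor\log_\omega\kappa\rfloor$. Reserve the $G$ rows of $H$ that are constant on groups; they span the indicators of the groups. Take $K=LJb_0/2$. Assign each bit its own slot $(j,l,b)$ in its block, where $j$ is a label, $l$ is an unreserved row and $b\in[b_0]$.

Let $T_R$ be the Chebyshev polynomial of degree $R=\omega^b\le\kappa$, and put $q^\pm=(1\pm T_R)^2/4$. For a polynomial $q$ and a real $u$, write

$$q_u=\sum_{i\ge0}\frac{(u/2)^i}{i!}\,q^{(2i)}.$$

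Then $(q_u)_{u'}=q_{u+u'}$. For $u\ge0$, $q_u$ is the average of $q$ under Gaussian noise of variance $u$. Define

$$W_v^\pm=q^\pm_{-C_0^2J\nu_0}(\Xi_l)+\gamma/2.$$

**Means.** Fix a surviving profile. The coefficients of $W_v^\pm$, as a polynomial in $\Xi_l$, are at most $B^{O(\kappa)}$. The variable $\Xi_l$ is a sum of $L$ independent terms of size $O(m/\sqrt L)$. Its moments of order $O(\kappa)$ are at most $B^{O(\kappa)}$, and this remains true when terms are replaced by Gaussians with the same mean and variance. Lindeberg's method with a third-order remainder gives

$$w_v^\pm=q^\pm_t(\phi_l)+\gamma/2+O\big(B^{O(\kappa)}/\sqrt L\big).$$

Let $q=q^\pm$. On $[-1,1]$ we have $|q|\le1$, so Markov's derivative inequality gives $|q^{(2i)}|\le(2\kappa)^{4i}$ there.

By Chebyshev's extremal property, a polynomial of degree at most $2R$ that is bounded by $1$ on $[-1,1]$ is bounded on $\mathbb R$ by $\max\{1,|T_{2R}|\}$. This is at most $16(1+q)$, because $T_{2R}=2T_R^2-1$ and $|T_R|\le1+2\sqrt q$. Hence, on all of $\mathbb R$,

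$$|q_t-q|\le16\big(e^{8|t|\kappa^4}-1\big)(1+q)=O(1/\kappa)\,(1+q).$$

For large $\kappa$ and $N$ we conclude that

$$\big|w_v^\pm-q^\pm(\phi_l)-\gamma/2\big|\le\frac\gamma4\big(1+q^\pm(\phi_l)\big).\tag{5}$$

In particular $w_v^\pm\ge q^\pm(\phi_l)/2\ge0$. Since $q^++q^-\ge1/2$, the first two hypotheses of Lemma 5 hold.

**Variance.** View $V$ as a polynomial in the coordinates of all the vectors $\Xi$. It is $1/K$ times a sum of $O(K)$ products, and each coordinate occurs in $O(b_0)$ of them. The moment bounds above give $\mathbb E\|\nabla V\|_2^2\le B^{O(\kappa)}/L$.

Resample one player and expand the change in $V$ to first order. Since $H/\sqrt L$ is orthogonal, the squared linear terms, summed over all players, are at most $m^{O(1)}\|\nabla V\|_2^2$. Each coordinate moves by $O(m/\sqrt L)$, so each remainder has $L^2$-norm at most $B^{O(\kappa)}/L$. The Efron–Stein inequality gives $\operatorname{Var}V\le B^{O(\kappa)}/L\le\gamma^2$.

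**Storing a codeword.** Fix a codeword, a block, a label and an unreserved row $l$. Let $(-1)^{\beta_b}$, with $\beta_b\in\{0,1\}$, be the value wanted in slot $b$; unused slots are arbitrary. Set

$$\phi_l=\pm\cos\Big(\pi\sum_{b=1}^{b_0}\beta_b\,\omega^{-b}\Big).$$

Since $\omega$ is even, $T_{\omega^b}(\phi_l)=(-1)^{\beta_b}+O(1/\omega)$ for either sign. Set $\phi_l=0$ on the reserved rows. By Spencer's theorem, choose the signs so that $\|H^\top\phi\|_\infty\le C_0\sqrt L$.

Let every player choose a uniform label. Conditional on the present label, let player $i$'s sign have mean $(H^\top\phi)_i/(C_0\sqrt L)\in[-1,1]$. Then $\mathbb E\,\Xi=\phi$ and $\mathbb EA_i^2=1$, and the means $\mathbb EA_i$ sum to zero on every group. By Hoeffding's inequality, $\|\Xi\|_\infty\le B$ with probability $1-o(1)$.

The profile therefore passes, provided that $|\nu-\nu_0|\le1/N$ for each block and label. By (5), it then stores the codeword if $\omega$ is large enough.

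Choose each target $\nu_0$ among the multiples of $1/N$. There are at most $(N+1)^{r^2m}=2^{o(N)}$ joint choices, so one of them serves at least $2^{K/2-o(N)}$ codewords. Since $K=\Omega(Nm\log\kappa)$, Lemmas 5 and 3 give (III). This completes the proof of Theorem 2. ∎
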